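\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[parfill]{parskip}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Identification of Simultaneous Equation Models from a Single Cumulant,
One Equation at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear simultaneous-equation model can be identified without instruments and
without uncorrelated errors. \citet{jiang} proves that when one cumulant tensor
of the errors, of order $h>2$, is diagonal with nonzero diagonal, the structural
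equations are the eigenvectors of a ratio of two observable Hessians. We give a
shorter proof of this theorem. It rests on one substitution: once a structural
error occupies one argument of a cumulant, all other errors can be deleted from
the remaining arguments. The proof treats every order at once, factors no
matrix, and has no cases. It also applies to a single equation when the
cross-cumulants among the other errors are unrestricted, and it yields the
asymptotic distribution of the plug-in estimator with an explicit influence
function.
\end{abstract}

{\small\textbf{\textit{JEL:}} C10, C30, C38}

\section{Introduction and Literature Review}

When several variables are determined jointly, their means and covariances do
not reveal the equations that determine them. Higher cumulants can.
\citet{geary} obtained linear equations for the coefficients of an
errors-in-variables model by placing the structural relation in one argument of
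a joint cumulant, and \citet{lewbel} turned third moments into constructed
instruments. For complete systems, independent component analysis
\citep{comon} and its relaxations \citep{mesters} usually begin by assuming that
the errors are uncorrelated.

\citet{jiang} dispenses with that assumption. The main result there
(Theorem~5.1 for $h=3$, and Appendix~A for all $h>2$) recovers the structural
matrix from the Hessian of $w\mapsto\kappa_h(w^\top X)$ at two points, one of
them random. The construction is a form of Jennrich's method of tensor
decomposition \citep{harshman,leurgans}. Its closest antecedent is Theorem~4 of
\citet{hsu}, which treats $h=4$ with independent sources and Gaussian noise.

The shortest proofs we know are those of \citet{jiang} and \citet{hsu}, and the
textbook proof of Jennrich's method \citep[Theorem~3.1]{vijay}. They share one
plan: expand the tensor into rank-one terms, factor two contractions through
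diagonal matrices, invert one factorization, and cancel to obtain a similarity.
Distinctness of the eigenvalues is a separate matter. It is a hypothesis in the
theorem of \citet{hsu}, who remark that it holds almost surely; \citet{jiang}
proves it pair by pair, with one case for odd $h$ and one for even $h$.
Uniqueness of the decomposition can also be reached through the Hessian
determinant \citep{kayal} or through rank arguments
\citep[Appendix~B]{koiran}, but uniqueness alone does not give the eigenvector
statement on which the estimator is built.

This paper's contribution is a proof that skips the expansion, the
factorization, the similarity and the cases. We borrow Geary's device and put
one structural equation into one argument of the cumulant. The eigenvector
equation for that row follows at once. Sections~2--4 fix the notation, and
Section~5.1 contains the whole proof. The rest of the paper is not needed for
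it: Section~5.2 gives two extensions, and Section~6 derives the estimation
theorem of \citet{jiang} from the same identity.

\section{Preliminaries: Joint Cumulants}

Fix $h>2$. The joint cumulant of random variables with finite $h$th moments is
\[
C_h(U_1,\dots,U_h)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\,
\prod_{B\in\pi}\E\Bigl[\prod_{j\in B}U_j\Bigr],
\]
where $\pi$ runs over the partitions of $\{1,\dots,h\}$
\citep[Chapter~2]{mccullagh}. The formula shows that $C_h$ is symmetric, linear
in each argument, and polynomial in the moments. We write
$\kappa_h(U)=C_h(U,\dots,U)$. A random vector in one argument is read coordinate
by coordinate.

For a random vector $X\in\R^d$ with $\E\|X\|^h<\infty$, put
\[
Q(w)=\kappa_h(w^\top X),\qquad G(w)=\frac{\nabla^2Q(w)}{h(h-1)} .
\]
By the product rule and symmetry, the derivative of $Q$ in a direction $u$ is
$h\,C_h(u^\top X,w^\top X,\dots,w^\top X)$. Taking its gradient in the same way
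gives
\begin{equation}\label{eq:G}
G(w)\,u=C_h\bigl(u^\top X,\;X,\;
\underbrace{w^\top X,\dots,w^\top X}_{h-2}\bigr).
\end{equation}
No model has been used so far.

\section{Baseline Model}

The observed vector $X$ and the unobserved errors $S$ are related by
$\Lambda X=S$. The assumptions are those of \citet{jiang}.
\begin{itemize}
\item[A1)] \textbf{Invertibility:} $\Lambda\in\R^{d\times d}$ has an inverse
$A$.
\item[A2)] \textbf{Nonzero own cumulants:} $\kappa_h(S_i)\neq0$ for each $i$.
\item[A3)] \textbf{Zero cross-cumulants:} $C_h(S_{i_1},\dots,S_{i_h})=0$ unless
$i_1=\dots=i_h$.
\end{itemize}
Let $\lambda_i^\top$ be the $i$th row of $\Lambda$ and $a_i$ the $i$th column of
$A$. By A1, both $(\lambda_i)$ and $(a_i)$ are bases of $\R^d$, and
\[
\lambda_i^\top X=S_i,\qquad X=a_1S_1+\dots+a_dS_d .
\]

\section{Identification Concept: Equations Up to Order and Scale}

Reordering the equations, or multiplying one by a nonzero constant, leaves $X$
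unchanged and preserves A1--A3. The following is therefore the most that can be
asked.

\begin{definition}\label{def:id}
$\Lambda$ is \emph{identified up to permutation and scaling} if every structure
that satisfies A1--A3 and generates the same distribution of $X$ has the same
rows as $\Lambda$, apart from their order and nonzero scalar factors.
\end{definition}

\section{Identification}

\subsection{Identification Using One Cumulant of Any Order}

\begin{theorem}[\citealp{jiang}]\label{thm:main}
Let $h>2$, assume A1--A3, and let $w_2$ satisfy $a_i^\top w_2\neq0$ for all $i$.
Then $\nabla^2Q(w_2)$ is invertible, and for every $w_1$ the matrix
\[
H=\nabla^2Q(w_2)^{-1}\nabla^2Q(w_1)=G(w_2)^{-1}G(w_1)
\]
satisfies
\[
H\lambda_i=t_i^{\,h-2}\lambda_i,\qquad
t_i:=\frac{a_i^\top w_1}{a_i^\top w_2},\qquad i=1,\dots,d.
\]
If $w_1$ is drawn from a distribution with a density on $\R^d$, then almost
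surely these eigenvalues are distinct, and the eigenvectors of $H$ are exactly
the nonzero multiples of the $\lambda_i$.
\end{theorem}

\begin{proof}
Take $u=\lambda_i$ in \eqref{eq:G}, so that the first argument is $S_i$. By
multilinearity and A3, every $S_j$ with $j\neq i$ can then be deleted from the
other arguments. This replaces $X$ by $a_iS_i$ and leaves
\begin{equation}\label{eq:key}
G(w)\,\lambda_i=\kappa_h(S_i)\,(a_i^\top w)^{h-2}\,a_i .
\end{equation}
At $w=w_2$ the coefficients are nonzero, so $G(w_2)$ maps a basis to a basis and
is invertible. Also by \eqref{eq:key},
$G(w_1)\lambda_i=t_i^{\,h-2}G(w_2)\lambda_i$, which is the eigenvector equation.

The vector $t=(t_1,\dots,t_d)$ is an invertible linear function of $w_1$, so it
has a density when $w_1$ does. Hence $|t_1|,\dots,|t_d|$ are almost surely
distinct. Since $h>2$, the $d$ eigenvalues are then distinct as well, and each
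eigenspace is a line.
\end{proof}

The choice $w_2=\mathbf 1$, with $w_1$ uniform on the unit cube and $A$ having
nonzero column sums, is the one singled out by \citet{jiang}. Identification in
the sense of Definition~\ref{def:id} needs no condition on column sums. Given
two structures, take $w_2$ orthogonal to none of their $2d$ columns, and take
$w_1$ for which the eigenvalues are distinct. As $H$ depends only on the
distribution of $X$, its eigenvectors give the rows of both.

For $h=3$ the proof has a familiar econometric reading. Center the variables.
The number $t_i$ is the one for which $Z=w_1^\top X-t_i\,w_2^\top X$ excludes
the error $S_i$. The products $ZX$ are then valid instruments for equation $i$,
\[
\E[\,ZX\,S_i\,]=0,
\]
and this moment condition is the equation
$\bigl(G(w_1)-t_iG(w_2)\bigr)\lambda_i=0$. Instruments of this kind are the
subject of \citet{lewbel}.

The earlier proofs are not long, and they rest on the same algebraic fact:
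collecting \eqref{eq:key} over all $i$ would reproduce their factorization
$\nabla^2Q(w)=AD_wA^\top$. The saving is in what has to be done to reach the
theorem. First, the Hessian is never computed. We apply it to a row before using
the model, so only one term ever appears. This removes the expansion of $Q$ into
powers, the differentiation in latent coordinates, the chain rule back to $w$,
and the inversion and cancellation of matrix products. Second, ties are examined
in the coordinates $t$, and in absolute value. There the exceptional set
$\{|t_i|=|t_j|\text{ for some }i\ne j\}$ is one fixed null set, the same for
every $A$, $w_2$ and $h$. No normal vectors have to be found and shown to be
nonzero, and the parity of $h$ plays no part.

\subsection{Two Extensions of the Baseline Model}

The derivation of \eqref{eq:key} for a given $i$ used neither A2 nor any
cumulant in which $S_i$ is absent. Each omission gives an extension.

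\paragraph{Extension 1: Restrictions on one error only}

Fix $i$. Assume A1, assume A3 only for those cumulants that contain $S_i$, and
let $G(w_2)$ be invertible. \emph{Then $H\lambda_i=t_i^{\,h-2}\lambda_i$, and
this eigenvalue is simple for almost every $w_1$.} Up to scale, equation $i$ is
thus one of at most $d$ observable candidates.

\begin{proof}
Identity \eqref{eq:key} holds for this $i$, and its coefficient at $w_2$ is
nonzero because $G(w_2)$ is invertible. The eigenvector equation follows as
before. Multiplying $G(w_2)H=G(w_1)$ on the left by $\lambda_i^\top$, and using
\eqref{eq:key} and the symmetry of $G$, gives
$a_i^\top H=t_i^{\,h-2}a_i^\top$. So $H$ preserves $V=\{u:a_i^\top u=0\}$, which
is a complement of the line through $\lambda_i$, and its other $d-1$ eigenvalues
are those of $H|_V$.

Replace $w_1$ by $w_1+s\lambda_i$, which adds $sS_i$ to $w_1^\top X$. For
$u\in V$, every new term in \eqref{eq:G} contains both $S_i$ and $u^\top X$. The
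latter is a combination of the other errors, so these terms vanish. Thus $H|_V$
stays fixed while $t_i$ moves by $s/(a_i^\top w_2)$. On each line parallel to
$\lambda_i$, only finitely many points therefore make $t_i^{\,h-2}$ an
eigenvalue of $H|_V$. By Fubini's theorem these points form a null set.
\end{proof}

\paragraph{Extension 2: Errors with a vanishing cumulant}

Assume A1 and A3, and let $a_i^\top w_2\neq0$ whenever $\kappa_h(S_i)\neq0$. By
\eqref{eq:key} and the independence of the $a_i$, the kernel of $G(w_2)$ is the
span of the $\lambda_i$ with $\kappa_h(S_i)=0$. This span is therefore
identified. If exactly one error has a vanishing cumulant, its equation is
identified up to scale, as in \citet{geary}.

\section{Estimation}

We now obtain Theorem~6.1 of \citet{jiang}, which is stated there for $h=3$, at
every order. The original proof cites perturbation theory for eigenvectors. We
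use the implicit function theorem directly, in the manner of \citet{magnus},
because \eqref{eq:key} already displays the Jacobian.

\subsection{Population Quantities}

Assume A1--A3, let $w_2$ be as in Theorem~\ref{thm:main}, and fix $w_1$ for
which the eigenvalues $\mu_j=t_j^{\,h-2}$ are distinct. If $w_1$ is drawn from a
density, independently of the sample, what follows holds conditionally on almost
every draw.

Let $M(X)$ list the monomials in $X$ of degrees $1$ to $h$, and let
$M=\E[M(X)]$. The matrix $G(w_\ell)$ is a polynomial function of the moments;
write $G_\ell(m)$ for its value at a moment vector $m$. Let $g_k(m)$ be the unit
eigenvector of $G_2(m)^{-1}G_1(m)$ for its $k$th largest eigenvalue. Its sign is
fixed by making either the sum of its coordinates, or its coordinate of largest
absolute value, positive. As in \citet{jiang}, we assume that at $M$ this sum is
nonzero, or this coordinate is unique, according to the rule chosen. Where the
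definition fails, any convention may be used, such as taking real parts.

Reorder and rescale the equations so that $\lambda_k=g_k(M)$ for all $k$. With
$c_j=\kappa_h(S_j)(a_j^\top w_2)^{h-2}\neq0$, identity \eqref{eq:key} reads
\begin{equation}\label{eq:pencil}
G_2(M)\lambda_j=c_ja_j,\qquad G_1(M)\lambda_j=c_j\mu_ja_j .
\end{equation}

\begin{lemma}\label{lem:diff}
The map $g_k$ is well defined and continuously differentiable near $M$, and
\begin{equation}\label{eq:Dg}
Dg_k(M)=(I-\lambda_k\lambda_k^\top)\sum_{j\neq k}
\frac{\lambda_j\,Df_{jk}(M)}{c_j(\mu_k-\mu_j)},\qquad
f_{jk}(m):=\lambda_j^\top\bigl(G_1(m)-\mu_kG_2(m)\bigr)\lambda_k .
\end{equation}
\end{lemma}

\begin{proof}
For $x\in\R^d$ put $v(x)=\lambda_k+\sum_{j\neq k}x_j\lambda_j$ and
\[
F(x,m)=\bigl(G_1(m)-(\mu_k+x_k)G_2(m)\bigr)\,v(x).
\]
By \eqref{eq:pencil}, $F(0,M)=0$, and at that point
\[
\frac{\partial F}{\partial x_j}=c_j(\mu_j-\mu_k)\,a_j\quad(j\neq k),\qquad
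\frac{\partial F}{\partial x_k}=-c_k\,a_k .
\]
These vectors form a basis. The implicit function theorem gives a smooth real
solution $x(m)$ of $F=0$ near $M$, with $x(M)=0$. Near $M$ the matrix $G_2(m)$
remains invertible, and carrying out the construction for every $k$ gives $d$
distinct real eigenvalues in their original order. The sign rule also persists
by continuity. Hence $g_k(m)=v(x(m))/\|v(x(m))\|$.

Differentiate $F(x(m),m)=0$ at $M$ and multiply by $\lambda_j^\top$, $j\neq k$.
Since $\Lambda A=I$, this gives $c_j(\mu_j-\mu_k)Dx_j(M)+Df_{jk}(M)=0$. The
derivative of $v\mapsto v/\|v\|$ at $\lambda_k$ is $I-\lambda_k\lambda_k^\top$,
and \eqref{eq:Dg} follows.
\end{proof}

\subsection{The Plug-in Estimator}

Given observations $X^{(1)},\dots,X^{(n)}$, let $\hat M$ and $\hat\Sigma_M$ be
the sample mean and sample covariance of the vectors $M(X^{(r)})$. The estimator
is $\hat\lambda_k=g_k(\hat M)$.

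\begin{theorem}
In the setting of Section~6.1, let the observations be i.i.d.\ with
$\E\|X\|^{2h}<\infty$, and put $\psi_k(x)=Dg_k(M)\,(M(x)-M)$. Then
\[
\sqrt n\,(\hat\lambda_k-\lambda_k)
=\frac1{\sqrt n}\sum_{r=1}^n\psi_k(X^{(r)})+o_p(1)
\;\xrightarrow{d}\;\mathcal N\bigl(0,\Var\psi_k(X)\bigr),
\]
and $Dg_k(\hat M)\,\hat\Sigma_M\,Dg_k(\hat M)^\top$ is consistent for the
limiting variance.
\end{theorem}

\begin{proof}
The vector $M(X)$ has finite second moments, so $\sqrt n(\hat M-M)$ obeys the
central limit theorem and $\hat\Sigma_M\to_p\Var M(X)$. By Lemma~\ref{lem:diff},
the delta method gives the first claim and the continuity of $Dg_k$ gives the
second.
\end{proof}

\begin{remark}[The influence function for $h=3$]
Let $X$ and $S$ be measured from their population means, and put
$Z=(w_1-t_kw_2)^\top X$. Then $f_{jk}$ is the third cumulant of $(S_j,S_k,Z)$,
which vanishes at $M$, and $c_j(\mu_k-\mu_j)=-\E[S_j^2Z]$. Linearizing this
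centered third moment in \eqref{eq:Dg} gives
\[
\psi_k(X)=-(I-\lambda_k\lambda_k^\top)\sum_{j\neq k}\lambda_j\,
\frac{S_jS_kZ-S_j\,\E[S_kZ]-S_k\,\E[S_jZ]-Z\,\E[S_jS_k]}{\E[S_j^2Z]} .
\]
The first term of the numerator is the usual instrumental-variables score, with
error $S_k$ and instrument $S_jZ$. The other three account for estimating the
mean.
\end{remark}

\end{document}
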